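# Directed networks that admit fixed-time descent algorithms for distributed resource allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents that minimize a sum of strongly convex costs under an equality constraint over a fixed directed graph. A descent protocol is a local time-invariant feedback that preserves the constraint and satisfies the usual angle condition for every value of its auxiliary variables. We prove that such a protocol can reach the optimum in finite time, with a settling time that vanishes near the optimum, for a non-null set of demands if and only if a linear matrix inequality determined by the graph is feasible. If it is feasible, an explicit continuous algorithm without auxiliary variables converges within any preassigned time. If it is not, the impossibility holds even with memory and discontinuous feedback. On a directed ring, the condition requires each agent to hear half of the network. In random digraphs, it appears at link probability of order $(\ln n/n^2)^{1/3}$.

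**Keywords:** Distributed algorithm; Resource allocation; Directed graph; Fixed-time convergence; Linear matrix inequality

## 1. Introduction

Distributed resource allocation arises in economic dispatch, load balancing and communication networks (Doostmohammadian et al., 2024). An algorithm that acts on a physical resource should keep supply equal to demand and improve the cost at every instant, so that it can be interrupted safely. Linear algorithms with these properties go back to Ho, Servi, and Suri (1980). With balanced weights they work on every strongly connected digraph (Cherukuri & Cortés, 2015), but they converge only asymptotically.

Chen and Li (2018) gave a continuous algorithm that keeps both properties and reaches the optimum within a time that can be fixed in advance. It requires an undirected graph, as do the related algorithms of Chen, Ren, and Feng (2017) and Doostmohammadian, Aghasi, Vrakopoulou, and Charalambous (2021). On digraphs, finite-time consensus laws (Wang & Xiao, 2010) generally do not preserve the sum. Algorithms that do preserve it have been built from a common sampling schedule (Zhou, Lv, Wen, & Wen, 2022) or a time-base generator (Luan, Wen, Ge, & Han, 2025). Rescaling an exponentially stable flow (Ozaslan & Jovanović, 2024) uses a network-wide signal.

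These results leave open which networks allow local feedback to deliver the guarantees of Chen and Li. The closest work known to us is by Hendrickx, Shi, and Johansson (2015), on discrete-time consensus with stochastic matrices that have positive diagonals. They show that a bidirectional spanning tree suffices for finite-time averaging and that a directed cycle does not. We know of no necessary and sufficient condition for nonlinear protocols.

This paper gives such a condition for the descent protocols defined in Section 2.3. The contributions have three aspects. First, whenever a linear matrix inequality (LMI) is feasible, we construct a continuous fixed-time algorithm in which each agent broadcasts only its marginal cost. No bidirectional link is needed. Second, when the LMI is infeasible, we show that every descent protocol obeys a Lipschitz bound in certain directions at almost every price. For almost every demand, its settling time therefore cannot vanish near the optimum, as a finite-time Lyapunov function would require. Third, we evaluate the condition exactly on rings and up to constant factors on random digraphs.

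*Notations:* $\mathbf 1$ is the vector of ones, $e_i$ is the $i$th unit vector, and $P=I-\mathbf 1\mathbf 1^T/n$. The Euclidean norm and its operator norm are written $\|\cdot\|$, and $\mathrm{sig}(t)^a=\mathrm{sign}(t)|t|^a$. Integrals over a subspace use its Lebesgue measure, which for $\{0\}$ is the unit mass.

## 2. Preliminaries and problem formulation

### 2.1. Graph theory

Let $\mathcal G$ be a digraph on $\{1,\dots,n\}$, $n\ge2$, where $j\to i$ means that agent $i$ hears agent $j$. Put $N_i=\{i\}\cup\{j:j\to i\}$. In the $h$-hop graph $\mathcal G^h$, agent $i$ hears $j$ if $\mathcal G$ has a path of length at most $h$ from $j$ to $i$.

A *square* is a quadruple $(i,j;k,l)$ with $i\ne j$, $k\ne l$ and $k,l\in N_i\cap N_j$. The two pairs may overlap. For example, a bidirectional link gives the square $(i,j;i,j)$.

A *placement* is a family $v_1,\dots,v_n\in\mathbb R^d$, for any $d$, such that $\sum_iv_i=0$ and

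$$(v_i-v_j)^T(v_k-v_l)=0\quad\text{for every square }(i,j;k,l).\tag{1}$$

Its matrix $V\in\mathbb R^{n\times d}$ has rows $v_i^T$. The *slow subspace* $Y\subseteq\mathbf 1^\perp$ is the span of the columns of all placement matrices. We call $\mathcal G$ *orthogonally rigid*, or simply *rigid*, if $Y=\{0\}$. Adding links preserves rigidity.

Placement matrices can be concatenated, restricted to the span of their rows, and scaled. Hence, when $Y\neq\{0\}$, we can fix one with

$$\operatorname{range}V=Y,\qquad \|V\xi\|\ge\|\xi\|\quad(\xi\in\mathbb R^d).\tag{2}$$

### 2.2. Several useful lemmas

**Lemma 1.** *$\mathcal G$ is rigid if and only if there are real weights $\gamma_{ijkl}$, indexed by the squares, such that*

$$\sum_{(i,j;k,l)}\gamma_{ijkl}(z_i-z_j)(z_k-z_l)\ge\|Pz\|^2\quad\text{for all }z\in\mathbb R^n.\tag{3}$$

**Proof.** Regard the forms $(z_i-z_j)(z_k-z_l)$ as symmetric operators on $\mathbf 1^\perp$. By separation of convex sets, their span contains a positive definite operator exactly when no nonzero positive semidefinite operator is orthogonal to all of them in the trace inner product. Write such an operator as $VV^T$ with $V^T\mathbf 1=0$. The orthogonality conditions are then (1). ∎

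Inequality (3) is an LMI of order $n$ with fewer than $n^4$ unknowns. The next identity is familiar from the theory of ridge functions (Pinkus, 2015).

**Lemma 2.** *Let $F=\sum_{m\in\mathcal M}F_m$ be a finite sum in which $F_m$ is constant along lines parallel to a vector $h_m$. For any real numbers $t_m$,*

$$F(y)=\sum_{\emptyset\ne A\subseteq\mathcal M}(-1)^{|A|+1}F\Big(y+\sum_{m\in A}t_mh_m\Big).$$

**Proof.** The difference operators with steps $t_mh_m$ commute, so their product annihilates every $F_m$. Expand this product. ∎

**Lemma 3** (Tropp, 2012). *Let $Z_m$ be independent zero-mean random $n\times n$ matrices with $\|Z_m\|\le b$. Suppose that $\|\sum\mathbb EZ_mZ_m^T\|\le\nu$ and $\|\sum\mathbb EZ_m^TZ_m\|\le\nu$. Then*

$$\Pr\Big(\Big\|\sum Z_m\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2\nu+2bt/3}\Big).$$

### 2.3. Problem formulation

Given an initial allocation $x(0)$, the agents must solve

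$$\min\ C(x)=\sum_{i=1}^nC_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^nx_i=\sum_{i=1}^nx_i(0)=X.\tag{4}$$

**Assumption 1.** Each $C_i:\mathbb R\to\mathbb R$ is twice continuously differentiable with $C_i''\ge\sigma>0$.

Write $\psi=\nabla C(x)$. The unique solution $x^*$ satisfies $\nabla C(x^*)=\lambda\mathbf 1$, where $\lambda$ is the *price*. The demand $X=\sum_i(C_i')^{-1}(\lambda)$ is a Lipschitz bijective function of $\lambda$. Thus a statement that holds for almost every price holds for almost every demand. For feasible $x$, strong convexity bounds the cost gap $E=C(x)-C(x^*)$ by

$$\frac\sigma2\|x-x^*\|^2\le E\le\frac1{2\sigma}\|P\psi\|^2.\tag{5}$$

A protocol has the form $\dot x=f(\psi,w)$ with $w=(w_1,\dots,w_n)$. The auxiliary variable $w_i$ lies in a subset $W_i$ of a Euclidean space. It may contain $x_i$, estimator states, adaptive gains or a local clock, and **its evolution is arbitrary**. The map $f$ is Borel and bounded on bounded sets, and solutions $x(t)$ are absolutely continuous.

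**Definition 1.** A protocol is *admissible* if the following hold on $\mathbb R^n\times W_1\times\dots\times W_n$.

- (P1) $f_i$ depends only on the data $(\psi_j,w_j)$, $j\in N_i$.
- (P2) $\mathbf 1^Tf=0$, and $f(c\mathbf 1,w)=0$ for all $c$ and $w$.
- (P3) $\psi^Tf\le0$.

It is a *descent protocol* if, in addition, on each bounded set there is $\eta\in(0,1]$ with

$$-\psi^Tf\ge\eta\,\|P\psi\|\,\|f\|.\tag{6}$$

**Remark 1.** These conditions say that the protocol is local, stays feasible, rests at the optimum and never raises the cost. Inequality (6) is the standard angle condition of descent methods (Nocedal & Wright, 2006). The linear flow $\dot x=-L\psi$, where $L$ is the Laplacian of a strongly connected balanced digraph, is a descent protocol. The algorithm of Chen and Li (2018) gives $\dot x=-Lg(L\psi)$ on a connected undirected graph, with $g$ odd, increasing and applied entrywise. It is a descent protocol on $\mathcal G^2$, because $(L\psi)^Tg(L\psi)\ge\|L\psi\|_\infty\|g(L\psi)\|_\infty$.

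**Definition 2.** A protocol has *vanishing settling time* at the demand $X$ if there is a bounded set $\mathcal W$ with the following property. For each $\tau>0$, every feasible $x(0)$ close enough to $x^*$ starts some solution that reaches $x^*$ within time $\tau$ while $w(t)\in\mathcal W$.

Finite-time stability established through a continuous Lyapunov function has this property (Bhat & Bernstein, 2000).

## 3. Main results

### 3.1. The algorithm and the characterization

Suppose that weights satisfying (3) have been computed off-line from the graph. Put $\Gamma=\sum|\gamma_{ijkl}|$ and $\theta=1/(4\Gamma)$. For a gain $\mu>0$, we propose

$$\dot x=-\mu\sum_{(i,j;k,l)}\gamma_{ijkl}\,g(\psi_k-\psi_l)\,(e_i-e_j),\qquad g(t)=\mathrm{sig}(t)^{1-\theta}+\mathrm{sig}(t)^{1+\theta}.\tag{7}$$

Each term is a transfer between agents $i$ and $j$. Both can compute it, even if neither hears the other.

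**Theorem 1.** *For every digraph $\mathcal G$, the following are equivalent.*

*(a) $\mathcal G$ is rigid.*

*(b) The LMI (3) is feasible.*

*(c) For all $\sigma,T>0$ there is a continuous descent protocol without auxiliary variables that solves (4) within time $T$, for all costs satisfying Assumption 1 and all $x(0)$. Along its solutions, $\dot E\le-\alpha(E^{1-\delta}+E^{1+\delta})$ for some $\alpha>0$ and $\delta\in(0,1)$.*

*(d) For some costs satisfying Assumption 1, some descent protocol has vanishing settling time on a non-null set of demands.*

*(e) For some admissible protocol, some $w$ and a non-null set of prices $c$, the dissipation $D(\psi)=-\psi^Tf(\psi,w)$ satisfies $D(c\mathbf 1+z)/\|z\|^2\to\infty$ as $z\to0$ in $\mathbf 1^\perp$.*

*Under (b), algorithm (7) has the properties in (c) with $T=4\pi\Gamma/(\sigma\mu)$.*

The inequality in (c) is the fixed-time Lyapunov condition of Polyakov (2012). Statement (d) assumes no Lyapunov function, and statement (e) assumes no angle condition.

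**Proof of (a)⇔(b)⇒(c)⇒(d),(e).** The first equivalence is Lemma 1. Assume (b). Algorithm (7) is continuous and satisfies (P1) and (P2). We compare it with a linear law, using the idea of taking exponents close to one (Bhat & Bernstein, 2005).

Let $\varrho=\sqrt2\|P\psi\|>0$, so that $|\psi_k-\psi_l|\le\varrho$ for all $k,l$. By (3), $\Gamma\ge1/2$ and hence $\theta\le1/2$. For $0<s\le1$ and $a\ge1/2$ we have $|\partial_as^a|=s^a|\ln s|<1$. Therefore

$$|\mathrm{sig}(t)^{1\pm\theta}-\varrho^{\pm\theta}t|\le\theta\varrho^{1\pm\theta}\qquad(|t|\le\varrho).$$

Together with (3), this gives

$$-\psi^Tf\ge\mu(\varrho^{-\theta}+\varrho^{\theta})\Big(\frac{\varrho^2}2-\theta\Gamma\varrho^2\Big)=\frac\mu4(\varrho^{2-\theta}+\varrho^{2+\theta}).\tag{8}$$

Since $\|f\|\le\sqrt2\mu\Gamma(\varrho^{1-\theta}+\varrho^{1+\theta})$, condition (6) holds with $\eta=\theta$. Solutions exist by continuity, and they are bounded because $E$ does not increase.

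By (5), $Z=2\sqrt{\sigma E}\le\varrho$. As $\dot E=\psi^Tf$, inequality (8) yields the Lyapunov inequality in (c) with $\delta=\theta/2$. While $Z>0$, it also yields

$$\dot Z\le-\frac{\sigma\mu}2(Z^{1-\theta}+Z^{1+\theta}),\qquad\frac d{dt}\arctan Z^\theta\le-\frac{\sigma\mu\theta}2.$$

Every solution thus reaches $x^*$ before time $\pi/(\sigma\mu\theta)=4\pi\Gamma/(\sigma\mu)$ and stays there. This proves (c).

Under (c), the settling time is at most $E(0)^\delta/(\alpha\delta)$, which gives (d). For $C_i=\sigma x_i^2/2$ we have $E=\|P\psi\|^2/(2\sigma)$, which gives (e). ∎

### 3.2. Necessity of the condition

Throughout this subsection, $Y\ne\{0\}$ and $V$ satisfies (2).

**Theorem 2.** *Let $f$ be a descent protocol. For almost every $\lambda\in\mathbb R$ and every bounded set of pairs $(\psi,w)$, there is $\Lambda$ such that on this set*

$$\|V^Tf(\psi,w)\|\le\Lambda\|\psi-\lambda\mathbf 1\|.\tag{9}$$

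The idea is visible on a directed ring without auxiliary variables. There, feasibility forces $f_i=\Phi(\psi_{i-1})-\Phi(\psi_i)$ for a single function $\Phi$. Descent makes $\Phi$ monotone, and a monotone function is differentiable almost everywhere. For a general graph, Lemma 4 constructs the analogue of $\Phi$, and Lemma 5 is used to show that it controls $V^Tf$ at every point.

Write $G=V^Tf$. For $a=(\xi,c)\in\mathbb R^d\times\mathbb R$, write $Ha=V\xi+c\mathbf 1$.

**Lemma 4.** *There are finitely many vectors $b_m=(\beta_m,\kappa_m)\in\mathbb R^d\times\mathbb R$, with $\beta_m\ne0$ and depending only on $\mathcal G$ and $V$, with the following property. If $f$ satisfies (P1) and (P2), then*

$$G=\sum_m\beta_m\varphi_m,\qquad\varphi_m(\psi+tHb_m,w)=\varphi_m(\psi,w)\quad(t\in\mathbb R),\tag{10}$$

*where each $\varphi_m$ is a finite signed sum of components of $f$ with some arguments frozen. Moreover, let $U=\sum_m\kappa_m\varphi_m$. Then $\Phi(c)=U(c\mathbf 1,w)$ does not depend on $w$, and*

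$$|U(c\mathbf 1+z,w)-\Phi(c)|\le2\|V\|\sum_{k=1}^n\|G(c\mathbf 1+z^{(k)},w)\|,\tag{11}$$

*where $z^{(k)}=(z_1,\dots,z_k,0,\dots,0)^T$.*

**Proof.** We use the anchored decomposition (Kuo, Sloan, Wasilkowski, & Woźniakowski, 2010). Fix a reference point $(0,w^0)$. Let $f_{[A]}$ be $f$ with the data of all agents outside $A$ frozen at that point, and put

$$f^S=\sum_{A\subseteq S}(-1)^{|S\setminus A|}f_{[A]}.$$

Then $f=\sum_Sf^S$, and $f^S$ depends only on the data of $S$. By (P2), $f^\emptyset=0$ and $\mathbf 1^Tf^S=0$. By (P1), $f_i^S=0$ unless $S\subseteq N_i$.

For each nonempty $S$ contained in some $N_j$, choose one such $j=j(S)$. Then

$$f=\sum_{m=(S,i):\ \emptyset\neq S\subseteq N_i}f_i^S\,(e_i-e_{j(S)}).$$

Set $\varphi_m=f_i^S$, $\beta_m=v_i-v_{j(S)}$ and $\kappa_m=-\beta_m^Tv_k$ for $k\in S$. By (1), $\kappa_m$ does not depend on the choice of $k$. Discard the indices with $\beta_m=0$. The vector $Hb_m$ vanishes on $S$, which proves (10).

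For the same reason, $v_k^TG+U=\sum_m(Hb_m)_k\varphi_m$ does not depend on $(\psi_k,w_k)$. A change in the data of agent $k$ therefore produces increments with $\Delta U=-v_k^T\Delta G$. Since $G(c\mathbf 1,w)=0$, changing the $w_k$ one at a time shows that $\Phi$ does not depend on $w$. Changing the $\psi_k$ one at a time gives (11). ∎

Fix $w$ and omit it from the notation. Let $\chi\ge0$ be smooth with compact support, and let $\Theta(\xi,c)=\chi(c)\max\{0,r^2-\|\xi\|^2\}$. By (10), integration along lines parallel to $b_m$ gives $\int(\nabla\Theta^Tb_m)\varphi_m(Ha)\,da=0$. Sum over $m$ and use $D(Ha)=-\xi^TG(Ha)$ to obtain

$$2\int_{\|\xi\|<r}\chi(c)D(Ha)\,da=-\int_{\|\xi\|<r}\chi'(c)(r^2-\|\xi\|^2)U(Ha)\,da.\tag{12}$$

This bounds the dissipation on average. A trajectory could still follow a thin set on which $f$ is large, so a pointwise estimate is needed. For a price $\lambda$ and a length $\ell>0$, put $q(c)=\exp(-|c|/\ell)$ and

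$$J(r,\ell)=\sup_{\|z\|\le r}\int_{\mathbb R}q(c)\,\|G((\lambda+c)\mathbf 1+z)\|\,dc,$$

$$\Omega(r,\ell)=\sup_{\|z\|\le r}\Big|\int_{\mathbb R}q'(c)\,U((\lambda+c)\mathbf 1+z)\,dc\Big|.$$

**Lemma 5.** *Let $f$ be bounded, satisfy (P1) and (P2), and satisfy (6) whenever $\|P\psi\|\le r_0$. There is $K\ge2$, depending only on $\mathcal G$, $V$ and $\eta$, such that for $0<r\le\min\{\ell,r_0/K\}$,*

$$\sup_{\|z\|\le r}\|G(\lambda\mathbf 1+z)\|+\frac{J(r,\ell)}r\le K\,\Omega(Kr,\ell).\tag{13}$$

**Proof.** After the substitution $\psi\mapsto\lambda\mathbf 1+r\psi$ in $f$ and the $\varphi_m$, we may assume $\lambda=0$, $r=1$ and $\ell\ge1$. A bounded shift of $c$ then changes $q(c)$ by a bounded factor, uniformly in $\ell$.

Call a quantity *controlled* if there is $K$ such that its absolute value is at most $K\Omega(K,\ell)$ whenever (6) holds for $\|P\psi\|\le K$. Here $K$ may depend only on $\mathcal G,V,\eta$ and the radii chosen below.

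Let $b_0=(0,1)$, and consider the finitely many subspaces $B\subseteq\mathbb R^{d+1}$ spanned by subsets of $\{b_0\}\cup\{b_m\}$. We claim that, for each such $B$ and each $s\ge1$,

$$\sup_{\|y\|\le s}\int_{a\in B,\ \|\xi\|\le s}q(c)\|G(y+Ha)\|\,da\quad\text{is controlled.}\tag{14}$$

The cases $B=\{0\}$ and $B=\mathbb Rb_0$ give (13). We prove (14) by downward induction on $\dim B$. Call an index $m$ *transversal* if $b_m\notin B$. The induction hypothesis is used only for transversal indices, and the largest subspace has none.

*Step 1: transversal averages.* If $m$ is transversal, then for every $s'\ge1$,

$$\sup_{\|y\|\le s'}\int_0^1\int_{a\in B,\ \|\xi\|\le s'}q(c)\|G(y+H(a+tb_m))\|\,da\,dt$$

is controlled. Indeed, $(a,t)\mapsto a+tb_m$ is a linear isomorphism from $B\times\mathbb R$ onto $B+\mathbb Rb_m$, where (14) holds by induction.

*Step 2: a shell.* Let $s_1=4s/\eta$, let $s_2>s_1$, and put $\mathcal S=\{a\in B:s_1<\|\xi\|<s_2\}$. We show that

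$$\sup_{\|y\|\le s}\int_{\mathcal S}q(c)\|G(y+Ha)\|\,da\quad\text{is controlled.}\tag{15}$$

We may assume $\mathcal S\neq\emptyset$. Put $\rho(\xi)=\max\{0,s_2-\max\{\|\xi\|,s_1\}\}$. Let $q_B=q$ if $b_0\in B$, and $q_B=1$ otherwise. In the second case, $c$ is a linear function of $\xi$ on $B$. So in both cases $q_B$ and $q$ agree up to bounded factors on $B\cap\{\|\xi\|\le s_2\}$. Define

$$F(y)=-\int_{\mathcal S}q_B(c)\frac{\xi^TG(y+Ha)}{\|\xi\|}\,da+\int_B\rho(\xi)q_B'(c)U(y+Ha)\,da.\tag{16}$$

The second integral is controlled for bounded $y$. It is zero if $b_0\notin B$, and otherwise we integrate over $c$ first.

With $\Theta=\rho q_B$, we have $F=\sum_mF_m$, where

$$F_m(y)=\int_B(\nabla\Theta^Tb_m)\,\varphi_m(y+Ha)\,da.$$

By (10), $F_m$ is constant along $Hb_m$. If $b_m\in B$, then $F_m=0$: on each line parallel to $b_m$, the factor $\varphi_m$ is constant and $\Theta$ is Lipschitz with compact support.

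Apply Lemma 2 to $F$ with the transversal indices, and average each $t_m$ over $[0,1]$. Every resulting term is controlled, by Step 1 and the bound on the second integral. Hence $F(y)$ is controlled, and so is the first integral in (16).

For $a\in\mathcal S$, $\|y\|\le s$ and $\psi=y+Ha$, we have $\|\xi\|-s\le\|P\psi\|\le s+\|V\|s_2$. By (6),

$$-\xi^TG=-\psi^Tf+y^Tf\ge(\eta\|\xi\|-2s)\|f\|\ge\frac{\eta}{2\|V\|}\|\xi\|\,\|G\|.$$

This proves (15).

*Step 3: the interior.* For the indices with $b_m\in B$, choose $t_m$ successively so that $\|t_m\beta_m\|$ exceeds $s+s_1$ plus the sum of the preceding norms. Every nonempty partial sum of the $t_m\beta_m$ then has norm greater than $s+s_1$. Take $s_2>s+s_1+\sum\|t_m\beta_m\|$.

Apply Lemma 2 to $G$ with all indices, and average the transversal $t_m$ over $[0,1]$. Insert the result into (14) and use the triangle inequality. A term that contains a transversal index is controlled by Step 1. Any other term translates the domain of integration within $B$ into $\mathcal S$, and so is controlled by (15). This proves (14). ∎

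**Proof of Theorem 2.** *Step 1: reduction to a bounded protocol.* Fix a large integer $\nu$ and restrict each $W_i$ to the ball of radius $\nu$. Put $\tilde f(\psi,w)=f(\nu\tanh\psi,w)$, with $\tanh$ applied entrywise. This map is bounded and satisfies (P1) and (P2).

Let $\psi=c\mathbf 1+z$ with $z=P\psi$ and $\|z\|\le1$. Since $|\tanh''|\le2\tanh'$, Taylor's formula gives

$$P\tanh\psi=\tanh'(c)(z+\zeta),\qquad\|\zeta\|\le8\|z\|^2.$$

By (6) for $f$, we get $-z^T\tilde f\ge(\eta\|z\|-2\|\zeta\|)\|\tilde f\|$. Thus $\tilde f$ satisfies (6) with constant $\eta/2$ for $\|P\psi\|\le r_0=\eta/32$.

It suffices to prove (9) for $\tilde f$, for almost every $\lambda$ and for $\psi$ near $\lambda\mathbf 1$, uniformly in $w$. Indeed, the diffeomorphism $\nu\tanh$ transfers this bound to $f$ at almost every price in $(-\nu,\nu)$. There are only countably many $\nu$, and away from $\lambda\mathbf 1$ the bound follows from boundedness. We now write $f$ for $\tilde f$.

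*Step 2: monotonicity of $\Phi$.* Since $\Omega\le2\sup|U|$, Lemma 5 with $\lambda=0$ and $\ell=1$ gives $J(r,1)=O(r)$. By (11),

$$\sup_{\|z\|\le r}\int\exp(-|c|)\,|U(c\mathbf 1+z)-\Phi(c)|\,dc=O(r).$$

The left side of (12) is nonnegative for small $r$. Dividing by $r^{d+2}$ and letting $r\to0$ gives $\int\chi'\Phi\le0$ for every $\chi$. Hence $\Phi$ agrees almost everywhere with a bounded nondecreasing function $\bar\Phi$.

By Lebesgue's theorem, $\bar\Phi$ is differentiable at almost every $\lambda$. Fix such a $\lambda$. There is then $\Lambda_0$ with $|\bar\Phi(\lambda+c)-\bar\Phi(\lambda)|\le\Lambda_0|c|$ for all $c$. Neither the exceptional set nor $\Lambda_0$ depends on $w$, because $\Phi$ does not.

*Step 3: iteration over scales.* We have $\int q'=0$, $|q'|=q/\ell$ and $\int|c|\,|q'|=2\ell$. With $K_1=2n\|V\|$, inequality (11) gives

$$\Omega(r,\ell)\le2\Lambda_0\ell+\frac{K_1}\ell J(r,\ell).\tag{17}$$

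Let $R=2K_1K^3$ and $\omega(r)=J(r,Rr)/r^2$. Since $J$ increases with $\ell$, we have $J(Kr,Rr)\le K^2r^2\omega(Kr)$. For $r\le r_0/K$, inequalities (13) and (17) with $\ell=Rr$ give

$$\frac1r\sup_{\|z\|\le r}\|G(\lambda\mathbf 1+z)\|+\omega(r)\le2KR\Lambda_0+\frac12\omega(Kr).\tag{18}$$

On $[r_0/K,r_0]$ we have $\omega\le\omega_0:=2KR\sup\|G\|/r_0$, where the supremum is over all $(\psi,w)$. Induction using (18) gives $\omega\le\max\{\omega_0,4KR\Lambda_0\}$ on $(0,r_0]$. The first term of (18) is therefore bounded uniformly in $r$ and $w$. This is (9). ∎

**Proof of (d)⇒(a) and (e)⇒(a) in Theorem 1.** Suppose that $Y\neq\{0\}$.

Take any descent protocol, any costs satisfying Assumption 1, and a demand whose price satisfies Theorem 2. Choose a unit vector $u=V\xi$, so that $\|\xi\|\le1$, and start at $x(0)=x^*+\varepsilon u$ with $0<\varepsilon\le1$. The cost does not increase and $E(0)=O(\varepsilon^2)$. By (5), $\|\psi(t)-\lambda\mathbf 1\|\le c_0\varepsilon$ for all $t$, with $c_0$ independent of $\varepsilon$.

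While $w$ stays in a given bounded set, (9) gives $|u^T\dot x|\le\Lambda c_0\varepsilon$. Reaching $x^*$ therefore takes time at least $1/(\Lambda c_0)$, however small $\varepsilon$ is. This holds for almost every demand, so (d) fails.

Now take any admissible protocol and fix $w$. The right side of (12) is $O(r^{d+2})$, and $D\ge0$. By Fatou's lemma,

$$\liminf_{r\to0}\ r^{-d-2}\int_{\|\xi\|<r}D(c\mathbf 1+V\xi)\,d\xi<\infty$$

for almost every $c$. By (2), the limit in (e) would make this quantity infinite. So (e) fails. ∎

**Remark 2.** The lower bound on the settling time also holds for Filippov solutions, since (P2), (P3) and (9) pass to limits and convex combinations of velocities.

**Remark 3.** The necessity results concern the protocols of Definition 1. They do not cover algorithms that let the cost rise, or whose feasibility or descent relies on exactly synchronized clocks or specially initialized variables. When $\{0\}\neq Y\neq\mathbf 1^\perp$, we also do not exclude a settling time that is bounded but does not vanish near $x^*$. The next corollary excludes it when $Y=\mathbf 1^\perp$.

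### 3.3. Consequences for particular networks

**Corollary 1.** *Suppose that $Y=\mathbf 1^\perp$. For every descent protocol, all costs satisfying Assumption 1 and almost every demand, no solution with $x(0)\ne x^*$ and bounded $w$ reaches $x^*$ in finite time.*

**Proof.** Here $f\in\operatorname{range}V$, so $\|f\|\le\|V^Tf\|$ by (2). The solution is bounded, so (9) gives $\|\dot x\|\le\Lambda'\|x-x^*\|$ for some $\Lambda'$. Hence $\|x(t)-x^*\|\ge\exp(-\Lambda't)\|x(0)-x^*\|$. ∎

Call agent $i$ *unsupported* if it has no bidirectional link and there is no path $k\to i\to j$ with $k\to j$. No square then contains $i$ in both of its pairs, so $Pe_i\in Y$. One unsupported agent thus destroys rigidity. In directed rings and directed toroidal grids with sides at least three, every agent is unsupported, and Corollary 1 applies.

**Corollary 2.** *Let $\mathcal G$ be the directed ring on $n\ge3$ agents. Then $\mathcal G^h$ is rigid if $2h\ge n$, and it has $Y=\mathbf 1^\perp$ if $2h<n$.*

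**Proof.** Here $N_i=\{i-h,\dots,i\}$ modulo $n$.

Let $2h<n$. The two pairs of any square bound edge-disjoint segments within a window of $h$ consecutive ring edges. A block of $h$ or $h+1$ consecutive agents has at most one boundary edge in such a window. Its centered indicator is therefore a placement with $d=1$. Differences of these indicators give every $Pe_i$.

For the converse, it suffices to take $h=\lceil n/2\rceil$. Put $u_j=v_{j+1}-v_j$. The squares $(j,j+1;j-t,j-t+1)$ give $u_j\perp u_{j-t}$ for $1\le t<h$. If $n$ is odd, all the $u_j$ are pairwise orthogonal and sum to zero, so they vanish. If $n$ is even, agents $j$ and $j+h$ hear each other, so $v_j=v_{j+h}$. Then any $h$ consecutive $u_j$ are pairwise orthogonal and sum to zero, so they again vanish. ∎

In particular, for $n\ge5$, no descent protocol with the two-hop information pattern of Chen and Li (2018) converges in finite time on the directed ring, in the sense of Corollary 1.

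**Theorem 3.** *Let each link be present independently with probability $p$, and let $p_n=(\ln n/n^2)^{1/3}$. There is an absolute constant $c_1$ such that, with probability tending to one as $n\to\infty$, the graph is rigid if $p\ge c_1p_n$ and is not rigid if $p\le p_n/5$.*

**Proof.** By monotonicity, we may assume equality in each case. "Typically" means with probability tending to one.

Let $p=p_n/5$. Expose all links incident to a fixed set of $\lfloor n^{1/10}\rfloor$ agents. Typically their in- and out-neighborhoods have size at most $2np$. Since $n^{1/5}(np^2+p)\to0$, these neighborhoods are typically also pairwise disjoint and avoid the set. Conditionally on this, the agents are unsupported independently, each with probability at least

$$(1-p)^{4n^2p^2}\ge\exp(-5n^2p^3)=n^{-1/25}.$$

So typically one of them is unsupported.

Now let $p=c_1p_n$ and $p'=p/2$. The graph can be coupled to contain two independent random digraphs of density $p'$. Denote their indicators of the link $k\to j$ by $a_{kj}$ and $a'_{kj}$. Set $a_{kk}=0$, and let the $a'_{kk}$ be further independent Bernoulli$(p')$ variables. Define symmetric matrices $Q_{kj}$ by

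$$z^TQ_{kj}z=\sum_ia_{ki}a_{ij}(z_i-z_j)(z_i-z_k).$$

If $a'_{kj}=1$, every nonzero term comes from a square $(i,j;i,k)$. By Lemma 1, it suffices to show that $\sum a'_{kj}Q_{kj}$ is positive definite on $\mathbf 1^\perp$.

We have $\sum_{k,j}z^TQ_{kj}z=(L_1z)^T(L_2z)$, where

$$(L_1z)_i=\sum_ka_{ki}(z_i-z_k),\qquad(L_2z)_i=\sum_ja_{ij}(z_i-z_j).$$

Both $L_1$ and $L_2$ have mean $np'P$. By Lemma 3 with $b=\sqrt2$ and $\nu=2np'$, both typically lie within $o(np')$ of this mean. Hence typically $\sum Q_{kj}\succeq\frac12n^2p'^2P$.

Typically, all degrees in the first digraph are at most $2np'$. Typically also no ordered pair is joined in it by more than six two-step paths, because $n^2(np'^2)^7\to0$. Condition on a first digraph with these three properties.

Each $Q_{kj}$ then has norm at most $12$ and is supported on the agents of its paths. Each agent lies on at most $12n^2p'^2$ two-step paths, so $\|\sum Q_{kj}^2\|\le12^3n^2p'^2$. Apply Lemma 3 to the matrices $(a'_{kj}-p')Q_{kj}$ with $t=n^2p'^3/4$. We obtain

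$$\sum a'_{kj}Q_{kj}\succeq\tfrac14n^2p'^3P,$$

except with probability at most $2n\exp(-c_2n^2p'^3)$ for an absolute constant $c_2>0$. This tends to zero when $c_1$ is large. ∎

**Remark 4.** Strong connectivity, which suffices for exponential convergence, appears at $p\sim\ln n/n$. A connected subgraph of bidirectional links, which the undirected algorithms require, appears at $p\sim(\ln n/n)^{1/2}$. The threshold for fixed-time descent is separated from each of these by a power of $n$.

## 4. Example

Consider two networks of seven agents, with indices taken modulo $7$. In $\mathcal G_1$ the links are $i\to i+a$ for $a\in\{1,2,3\}$. In $\mathcal G_2$ they are $i\to i+a$ for $a\in\{1,2,4\}$. Both are strongly connected and balanced, and both have exactly one link between any two agents.

The graph $\mathcal G_1$ is the three-hop ring. By Corollaries 1 and 2, for almost every demand, no descent protocol with bounded auxiliary variables reaches $x^*$ in finite time from any other allocation.

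In $\mathcal G_2$ the set $\{1,2,4\}$ is closed under doubling, so each $(i,i+a;i,i-a)$ is a square. Moreover,

$$2(z_i-z_{i+a})(z_i-z_{i-a})=(z_i-z_{i+a})^2+(z_i-z_{i-a})^2-(z_{i+a}-z_{i-a})^2.$$

As $i$ and $a$ vary, each of the three squared differences runs once through all pairs of agents, and so sums to $7\|Pz\|^2$. Thus (3) holds with weight $2/7$ on these 21 squares. This gives $\Gamma=6$ and $\theta=1/24$, and algorithm (7) becomes

$$\dot x_i=-\frac{2\mu}7\sum_{a\in\{1,2,4\}}\big[g(\psi_i-\psi_{i-a})-g(\psi_{i-a}-\psi_{i-2a})\big].$$

It solves (4) within time $24\pi/(\sigma\mu)$, for all costs satisfying Assumption 1 and all initial allocations.

## 5. Conclusion

A single LMI determines whether a directed network admits a descent protocol with vanishing settling time on a non-null set of demands. When the LMI is feasible, a continuous algorithm without auxiliary variables meets any preassigned deadline. When it is not, neither bounded auxiliary variables nor discontinuous feedback remove the obstruction. Computing the weights in a distributed manner and treating switching graphs remain open.
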